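\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On a Kneser Colouring Approach to\\ Multistage Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing one has to identify at most $s$ defective elements among
$t$ by asking which of some chosen subsets contain a defect. D'yachkov,
Vorobyev, Polyanskii and Shchukin gave explicit strategies whose worst case
is $4$ stages and $2\log_2t\,(1+o(1))$ tests for $s=2$, and $2s-1$ stages and
$(2s-1)\log_2t\,(1+o(1))$ tests for general $s$. We give a short
self-contained proof of both results. The elements are labelled by sets of
equal size, Kneser's colouring separates the defects, and the binomial
theorem counts the tests. No concatenated codes, random codes or entropy
optimization are needed. The proof also bounds the remainder terms by
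$O(s\log\log t)$ tests.
\end{abstract}

\section{Introduction}\label{Introd}

Suppose that at most $s$ elements of $[t]=\{1,\dots,t\}$ are defective. A
\textit{test} is a subset of $[t]$, and it is \textit{positive} exactly when
it contains a defect. The task of group testing is to determine the defects,
without error, from few tests. In a \textit{$p$-stage} strategy the tests come
in at most $p$ batches, and each batch is chosen knowing only the answers to
the earlier batches. One stage gives non-adaptive testing, and an unlimited
number of stages gives adaptive testing. All bounds below concern the worst
case.

\subsection{Previous results}
The book \cite{DH} is a general reference. For fixed $s$ and $t\to\infty$,
counting the possible sets of defects shows that any strategy needs
$s\log_2t-O(1)$ tests. A single stage requires
$\Omega(s^2\log t/\log s)$ tests \cite{DR}, while $O(s\log t)$ tests can be
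achieved in two stages (see \cite{BGV}). For $s=2$ there is an explicit
two-stage strategy with about $2.5\log_2t$ tests \cite{DS,DSW}.

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} reached the optimal
$2\log_2t\,(1+o(1))$ tests for $s=2$ by an explicit $4$-stage strategy. They
also found up to $s$ defects in $2s-1$ stages with
$(2s-1)\log_2t\,(1+o(1))$ tests. Their first stage concatenates a $q$-ary
code with a constant weight code, and the symbols of one layer serve as
colours that separate the defects. To count the tests for $s=2$, they maximize
over the outcome weights of all layers, let the number of layers and $q$ tend
to infinity, and estimate a minimax of entropy functions by differentiation.

Vorobyev later obtained $2\log_2t\,(1+o(1))$ tests in two stages \cite{V19}.
In \cite{V20} he gave a three-stage variant, as well as a five-stage strategy
with $3\log_2t\,(1+o(1))$ tests for three defects. These strategies rest on
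random codes and are not explicit. Both proofs for $s=2$ bound the degrees and
the matchings in the graph of possible pairs, and both end with the entropy
maximization of \cite{DVPS}.

\subsection{Summary of the results}
Let $N_p(t,s)$ be the least number of tests with which a $p$-stage strategy
always finds up to $s$ defects in $[t]$. Section~\ref{Pre} fixes the notation,
and Section~\ref{Col} describes a two-stage procedure that splits the defects
into two groups. In Section~\ref{Search2} we follow it by two binary searches
and prove that, as $t\to\infty$,
\begin{equation}\label{main2}
N_4(t,2)\le 2\log_2t+O(\log\log t).
\end{equation}
In Section~\ref{Searchs} we iterate it and prove that, for every $s\ge1$,
\begin{equation}\label{mains}
N_{2s-1}(t,s)\le(2s-1)\log_2t+O(s\log\log t).
\end{equation}
Both strategies are deterministic and explicit, and the implied constants are
absolute. These are the two main results of \cite{DVPS}, with sharper
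remainder terms. Section~\ref{FinT} gives some numerical values.

The overall plan (test, colour, find one defect, find the other) and the
recursion for general $s$ are due to \cite{DVPS}. The proof becomes shorter in
two places. First, concatenation is unnecessary. For the plain constant weight
code the graph of possible pairs is a Kneser graph, so Kneser's classical
colouring by the least element \cite{K} already separates the defects. The
outer code, the layers and the double limit all disappear. Second, the costs
of the last two stages need not be estimated separately. Their sum is governed
by the number of pairs with a given union, which the one-line inequality
\eqref{pairs} bounds for all outcomes at once. That inequality is a counting
form of the comparison with independent Bernoulli entries, which Vorobyev uses
for three defects in \cite[proof of Lemma~7]{V20}.

\section{Preliminaries}\label{Pre}

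Let $t\ge2$, and let $0<w<n$ be integers with $\binom nw\ge t$, to be chosen
later. Denote by $V$ the family of all $w$-element subsets of $[n]$. We
identify the $t$ elements with the first $t$ members of $V$ in lexicographic
order. The other members are regarded as non-defective and are left out when a
test is performed. From now on a defect is a $w$-subset of $[n]$, and a test
is a subfamily of $V$.

If a list $L\subseteq V$ is known to contain exactly one defect, then one
stage of $\lceil\log_2|L|\rceil$ tests finds it. Indeed, number the members of
$L$ from $0$ and, for each binary position, test the members whose number has
a $1$ there. The answers are the digits of the number of the defect. We call
this \textit{binary search} in $L$.

\section{Colouring approach to separating defects}\label{Col}

The following \textit{splitting procedure} applies to any group
$G\subseteq V$, with any number of defects.

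\textbf{First stage:}

For each $i\in[n]$, test $\{A\in G: i\in A\}$. The indices of the positive
tests form the union $U$ of the defects in $G$. If $U$ is empty, then $G$ has
no defect. If $|U|=w$, then $U$ is the only defect in $G$. In these two cases
we stop. Otherwise $|U|>w$, and $G$ has at least two defects.

\textbf{Second stage:}

Let $u_0<\dots<u_w$ be the $w+1$ smallest points of $U$. Every $A\in G$ misses
one of them, so we can give it the colour
$$
c(A)=\min\{j: u_j\notin A\}\in\{0,\dots,w\}.
$$
The defects in $G$ do not all have the same colour. Indeed, if one of them has
colour $j$, then $u_j\in U$ belongs to some defect $B\in G$, and hence
$c(B)\ne j$.

Write the colours with $m=\lceil\log_2(w+1)\rceil$ binary digits. For each of
the $m$ positions, divide $G$ into two parts according to the digit in that
position, and test both parts. At a position where the colours of two defects
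differ, both tests are positive. Take the first position with two positive
answers. It gives, at the cost of $2m$ tests, a partition
$$
G=G_0\sqcup G_1
$$
in which each part contains a defect.

\section{Optimal search for two defects}\label{Search2}

Suppose that there are at most two defects.

\textbf{First and second stages:}

Apply the splitting procedure to $G=V$. If it stops after the first stage, we
are done. Otherwise we know the union $U$ of the two defects, where $|U|>w$,
and a group $G_0$ containing exactly one of them.

\textbf{Third stage:}

Find this defect $A$ by binary search among the members of $G_0$ that are
subsets of $U$. There are at most $a=\binom{|U|}{w}$ of them.

\textbf{Fourth stage:}

The list $\{B\in V: A\cup B=U\}$ contains the other defect and does not
contain $A$. Binary search in this list finishes the strategy. Let $b$ be the
length of the list.

\textbf{Number of tests:}

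By symmetry, $b$ is the same for all $w$-subsets $A$ of $U$. Hence $ab$ is the
number of ordered pairs of $w$-sets with union $U$. Put $x=\sqrt2-1$, so that
$(1+x)^2=2$. Summing over the ordered pairs of sets of \textit{all} sizes with
union $U$, we get
\begin{equation}\label{pairs}
ab\,x^{2w}\le\sum_{P\cup Q=U}x^{|P|+|Q|}=(x+x+x^2)^{|U|}=1,
\end{equation}
because each point of $U$ lies in $P$ only, in $Q$ only, or in both. Since
$n=2\log_2(1+x)^n$, the total number $N$ of tests satisfies
\begin{align}
N&\le n+2m+\lceil\log_2a\rceil+\lceil\log_2b\rceil\label{four}\\
&\le 2\log_2\frac{(1+x)^n}{x^w}+2m+2.\label{total}
\end{align}

\textbf{Choice of $n$ and $w$:}

This step works for any fixed $x$ with $0<x\le1$. In the expansion
$(1+x)^n=\sum_k\binom nkx^k$, the ratio of the $k$-th term to the preceding
one is $(n+1-k)x/k$. So a largest of the $n+1$ terms has index
$$
w_n=\left\lfloor\frac{(n+1)x}{1+x}\right\rfloor,
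$$
and $T_n=\binom{n}{w_n}$ satisfies $(1+x)^n\le(n+1)T_nx^{w_n}$. In particular,
$T_n\to\infty$.

Take the least $n$ with $T_n\ge t$, and put $w=w_n$. As $t\ge2$, we have
$0<w<n$. Since $w_{n-1}$ equals $w$ or $w-1$, the ratio $T_n/T_{n-1}$ equals
$n/(n-w)$ or $n/w$. Thus $T_n\le nT_{n-1}<nt$, and
$$
(1+x)^n\le\frac{(1+x)^n}{x^w}\le n(n+1)\,t.
$$
Comparing the outer terms gives $n=O(\log t)$. Therefore $m=O(\log\log t)$ and
\begin{equation}\label{choice}
\log_2\frac{(1+x)^n}{x^w}\le\log_2t+O(\log\log t).
\end{equation}
Substituting in \eqref{total}, we obtain
$$
N\le2\log_2t+O(\log\log t),
$$
which proves \eqref{main2}.

\section{Search for $s$ defects}\label{Searchs}

Apply the splitting procedure to $V$. Whenever it divides a group, apply it to
both parts in parallel. This strategy does not need to know $s$. If there are
no defects, it ends after one stage and $n$ tests.

We claim that a group with $k\ge1$ defects is resolved in at most $2k-1$
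stages with $(2k-1)n+2(k-1)m$ tests. For $k=1$ the first stage finds the
defect. For $k\ge2$, two stages and $n+2m$ tests produce parts with $k_0\ge1$
and $k_1\ge1$ defects, where $k_0+k_1=k$. By induction, the parts need at most
$2k-3$ further stages, and together they need $(2k-2)n+2(k-2)m$ further tests.
The claim follows.

Now choose $n$ and $w$ as in Section~\ref{Search2}, but with $x=1$. Then
\eqref{choice} reads $n\le\log_2t+O(\log\log t)$, and again
$m=O(\log\log t)$. With at most $s$ defects, the strategy takes at most $2s-1$
stages and
$$
N\le(2s-1)\log_2t+O(s\log\log t)
$$
tests, which proves \eqref{mains}.

\section{Finite values of $t$}\label{FinT}

Inequalities \eqref{pairs} and \eqref{four} hold for all $0<w<n$ with
$\binom nw\ge t$. Using
$\lceil\alpha\rceil+\lceil\beta\rceil\le\lceil\alpha+\beta\rceil+1$, we see
that for all such $n$ and $w$ the strategy of Section~\ref{Search2} needs at
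most
\begin{equation}\label{finite}
n+2\lceil\log_2(w+1)\rceil+\bigl\lceil2w\log_2(1+\sqrt2)\bigr\rceil+1
\end{equation}
tests. Table~\ref{tab} compares this formula with the numerically optimized
values in \cite{DVPS} and with the counting bound
$\bigl\lceil\log_2\bigl(1+t+\binom t2\bigr)\bigr\rceil$. The tuned strategy of
\cite{DVPS} has the better bound at the two smaller sizes, and \eqref{finite}
is better at the largest.

\begin{table}[ht]
\caption{Tests for at most two defects in four stages}
\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$t$ & $(n,w)$ & bound \eqref{finite} & \cite{DVPS} & counting bound\\
\hline
$10^{6}$ & $(28,7)$ & 53 & 48 & 39\\
$10^{12}$ & $(48,15)$ & 96 & 94 & 79\\
$10^{18}$ & $(73,21)$ & 138 & 139 & 119\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{thebibliography}{9}

\bibitem{DH}
D.-Z. Du and F. K. Hwang, \emph{Combinatorial Group Testing and Its
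Applications}, 2nd ed., World Scientific, 2000.

\bibitem{DR}
A. G. D'yachkov and V. V. Rykov, ``Bounds on the length of disjunctive
codes,'' \emph{Problems of Information Transmission}, vol.~18, no.~3,
pp.~166--171, 1982.

\bibitem{BGV}
A. De Bonis, L. Gasieniec and U. Vaccaro, ``Optimal two-stage algorithms for
group testing problems,'' \emph{SIAM J. Comput.}, vol.~34, no.~5,
pp.~1253--1270, 2005.

\bibitem{DS}
P. Damaschke and A. Sheikh Muhammad, ``A toolbox for provably optimal
multistage strict group testing strategies,'' in \emph{Proc. COCOON}, 2013,
pp.~446--457.

\bibitem{DSW}
P. Damaschke, A. Sheikh Muhammad and G. Wiener, ``Strict group testing and the
set basis problem,'' \emph{J. Combin. Theory Ser. A}, vol.~126, pp.~70--91,
2014.

\bibitem{DVPS}
A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii and V. Yu. Shchukin, ``On a
hypergraph approach to multistage group testing problems,'' arXiv:1601.06704,
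2016.

\bibitem{V19}
I. Vorobyev, ``A new algorithm for two-stage group testing,'' in \emph{Proc.
IEEE ISIT}, 2019, pp.~101--105; arXiv:1901.06740.

\bibitem{V20}
I. Vorobyev, ``Optimal multistage group testing algorithm for 3 defectives,''
arXiv:2001.08005, 2020.

\bibitem{K}
M. Kneser, ``Aufgabe 360,'' \emph{Jahresber. Deutsch. Math.-Verein.}, vol.~58,
2.~Abteilung, p.~27, 1955.

\end{thebibliography}

\end{document}
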